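# Time–Memory Trade-offs for Non-Revisiting Search on Unimodal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search algorithm is non-revisiting if it never evaluates a point twice, whatever the fitness function. The usual implementation is an archive that grows throughout the run. This paper shows that no design can keep the guarantee, bound its memory by a fixed polynomial, and still climb hills efficiently. For every randomized non-revisiting algorithm with $S$ bits of memory, there is a unimodal function on $\{0,1\}^n$ on which it needs $\Omega(2^n/(n^2(S+n)))$ evaluations, although local search needs only $O(n^3(S+n))$. For non-revisiting algorithms that are complete, meaning that they eventually find the optimum of every function, matching upper and lower bounds are obtained. Optimizing the unimodal functions with values in $\{0,\dots,L\}$ within $T$ evaluations, with probability one half, takes $(1+o(1))L\log_2(n/\log_2T)$ bits, provided that $L/n\to\infty$ and $(L+1)^2\le T\le 2^{o(n)}$. Over all unimodal functions, the optimal number of evaluations is $\Theta(2^n\log S/(nS))$ for $S$ between a large multiple of $n$ and $2^{(1/2-\varepsilon)n}$. Finally, for polynomially bounded $T$ and $L\ge 2n$, $\Omega(L)$ bits remain necessary even if completeness is dropped and a revisit is allowed with a sufficiently small constant probability.

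**Keywords**

Non-revisiting search, memory, black-box complexity, unimodal functions, randomized local search, time–memory trade-off.

## 1 Introduction

When fitness evaluations are expensive, it is natural to ask that a search algorithm never pay for the same point twice. The non-revisiting genetic algorithm (Yuen and Chow, 2009) and the trie-based solution archive (Raidl and Hu, 2010) achieve this by recording the search history. The same convention underlies the no free lunch theorems, which count only distinct evaluations (Wolpert and Macready, 1997). Its drawback is that the record keeps growing, and pruning schemes have been developed to limit its size (Lou and Yuen, 2016).

Sung and Yuen (2011) began the runtime analysis of evolutionary algorithms with such a memory. Their (1+1) EA-m and RLS-m+ avoid revisits between two fitness improvements and then forget what they have seen. They observed that RLS-m+ needs no archive for this purpose, because the points it has tried have a short description. They also raised the problem of a memory that fills up, and asked for an analysis of fully non-revisiting search. Together these suggest a basic question. Can short descriptions keep an efficient algorithm non-revisiting for an entire run, or is it necessary to choose between forgetting and a growing archive?

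Memory restrictions have been studied in black-box complexity (Droste et al., 2006; Doerr and Winzen, 2014; Storch, 2016; see Doerr, 2020, for a survey). Those models limit the number of stored search points and permit revisits. Bounds in terms of bits are known for convex optimization (Marsden et al., 2022), again without a restriction on revisits. For unimodal functions, the bounds of Aldous (1983) and Aaronson (2006) show that $2^{n/2}$ evaluations are necessary and sufficient up to polynomial factors, and the upper bound needs only $O(n)$ bits. The closest result in spirit is that of Garg and Schneider (2019), who proved a memory lower bound for a deterministic player who must never repeat a number in a game. We are not aware of an earlier bound that relates the memory of a non-revisiting optimizer to its runtime.

In this paper, we show that the choice is unavoidable. The lower bounds allow arbitrary operators, data structures, and computation. As usual, the guarantee concerning revisits must hold on every fitness function. There are three main results.

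1. A non-revisiting algorithm with polynomial memory is at most polynomially faster than exhaustive search on some unimodal function that RLS-m+ optimizes in polynomial time with $O(n)$ bits (Theorem 1).

2. For complete non-revisiting algorithms, we determine the trade-off over wide ranges of the parameters (Theorems 2 and 3). For example, consider unimodal functions with $L=n^c$ fitness levels, where $c>1$, and a memory of $\alpha L\log_2n$ bits. If $\alpha>1$, then $O(nL)$ evaluations suffice. If $0<\alpha<1$, the optimal number is $2^{n^{1-\alpha+o(1)}}$. In polynomial time, recording the position of every accepted bit flip is therefore asymptotically the best use of memory.

3. Hashing and similar methods with a small probability of error do not remove the obstacle. For polynomially bounded runtime and $L\ge2n$, an algorithm needs $\Omega(L)$ bits even to keep the probability of a revisit below a certain positive constant (Theorem 4 and Corollary 2).

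Several ingredients come from earlier work. Hiding the optimum at the end of a random path is due to Aldous (1983), and our first path distribution generalizes that of Aaronson (2006). A non-revisiting algorithm is a read-once branching program, and we use the standard cut-and-paste property of such programs (see Wegener, 2000). Our counting step is a form of Occam's razor (Blumer et al., 1987). The removal of a random subset in Section 6 adapts an idea from lower bounds for function inversion with advice (Yao, 1990; De et al., 2010).

The remaining sections are arranged as follows. Section 2 defines the model, and Section 3 gives two lemmas on random paths. Section 4 treats general non-revisiting algorithms, and Section 5 treats complete ones. Section 6 allows revisits with small probability. Section 7 concludes the paper.

## 2 Algorithms and Basic Properties

A fitness function is a map $f:\{0,1\}^n\to\{0,1,2,\dots\}$, which is to be maximized. Logarithms have base two. We write $|x|$ for the Hamming weight, $\mathcal B_\rho(x)$ for the Hamming ball of radius $\rho$, and $|\mathcal B_\rho|$ for its size. We use the standard bounds $|\mathcal B_\rho|\le(en/\rho)^\rho$ and, for $\rho\le n/2$, $|\mathcal B_\rho|\le2^{nH_2(\rho/n)}$, where $H_2$ is the binary entropy function.

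DEFINITION 1: *A fitness function is unimodal if it has a unique optimum and every other point has a strictly better Hamming neighbor. The class of unimodal functions with values in $\{0,\dots,L\}$ is denoted by $\mathcal U(L)$, and $\mathcal U\triangleq\mathcal U(2^n)$.*

Every real-valued unimodal function ranks the points in the same way as some member of $\mathcal U$. On unimodal functions, RLS-m+ tries the neighbors of its current point in random order until it finds a better one. For $L\le2^n$, it therefore optimizes every member of $\mathcal U(L)$ within $nL+1$ evaluations, using $O(n)$ bits.

DEFINITION 2: *An $S$-bit algorithm has a read-only random tape $\omega$ and a state $\sigma\in\{0,1\}^S$. Its configuration is $(t,\sigma)$, where $t$ is the number of evaluations made. The tape determines the initial state. The tape and the configuration determine whether the algorithm halts and, if not, the next point to be evaluated. Together with the fitness of that point, they determine the next state.*

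Note that the tape, the clock, and all computation between evaluations are free. Everything retained about earlier evaluations, such as a population, a tabu list, or a hash table, is charged to $S$.

DEFINITION 3: *A revisit is an evaluation of a point that has been evaluated before. An algorithm is non-revisiting if, on every fitness function, it makes no revisit with probability one. It is complete if, on every fitness function, it eventually evaluates every point with probability one.*

Completeness is equivalent to finding the optimum of every function with probability one, since a point that is never evaluated can be made the unique optimum without changing the run.

DEFINITION 4: *An algorithm solves a class of functions in time $T$ if, on each member, an optimum is among its first $T$ evaluations with probability at least $1/2$.*

If an algorithm does not solve a class in time $T$, then its expected runtime on some member exceeds $T/2$.

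There are only countably many fitness functions. A guarantee that holds with probability one on each function therefore holds, for almost every tape, on all functions at once. Given a distribution over a class that is solved in time $T$, we can fix such a tape for which the success probability over the distribution is at least $1/2$. The lower bound proofs in Sections 4 and 5 work with the resulting deterministic algorithm.

## 3 Two Lemmas on Random Paths

A *path* is a sequence $X_0=0^n,X_1,\dots,X_m$ in which consecutive points are equal or adjacent. Its fitness function is

$$
f_X(x)\triangleq\begin{cases}n+\max\{j\ge1:X_j=x\}&\text{if }x\in\{X_1,\dots,X_m\},\\ n-|x|&\text{otherwise.}\end{cases}\tag{1}
$$

A point that is not on the path is improved by clearing any of its ones. A point whose last occurrence is $X_j$, with $0\le j<m$, is improved by moving to $X_{j+1}$. Hence $f_X\in\mathcal U(n+m)$, with optimum $X_m$.

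Let $q\ge2$, $1\le r\le b$, and $\ell\ge1$ be integers with $b(q-1)\le n$, and let $m\triangleq\ell(b+r)$. Fix $b$ disjoint groups of $q-1$ coordinates. At step $j$, the random path either flips one coordinate of group $j\bmod b$ or stays where it is. The $q$ options are equally likely, and the steps are independent.

Any $s\le b$ consecutive steps act on different groups, so their $q^s$ outcomes have different net effects. Conditioning on all other steps gives, for every point $y$,

$$
\Pr\{X_j=y\mid X_0,\dots,X_i\}\le q^{-s}\qquad(s\le b,\ j\ge i+s).\tag{2}
$$

Divide the steps into $\ell$ *blocks* of length $b+r$, and put $a_k\triangleq k(b+r)-r$. The *window* of block $k$ is $\{X_j:a_k<j\le a_k+r\}$. For a run on $f_X$, let $\tau_k$ be the first time at which a point of $\{X_j:j>a_k\}$ is evaluated. These times are nondecreasing in $k$. Call block $k$ *regular* if the point evaluated at time $\tau_k$ lies in its window and, when $k<\ell$, also $\tau_k<\tau_{k+1}$.

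The first lemma says that a successful algorithm has to follow the path.

LEMMA 1: *Suppose that a deterministic algorithm evaluates $X_m$ within $T$ evaluations with probability at least $1/2$. Let $\theta\triangleq mTq^{-r}$. With probability at least $1/4$, it does so and at least $(1-4\theta)\ell$ blocks are regular.*

PROOF: Let $Q_k$ be the set of points in the first $T$ evaluations on the function of the shortened path $X_0,\dots,X_{a_k}$. Call $k$ bad if $Q_k$ contains some $X_j$ with $j\ge a_k+r$. The shortened path determines $Q_k$, so by Equation (2), $k$ is bad with probability at most $\theta$. By Markov's inequality, more than $4\theta\ell$ indices are bad with probability at most $1/4$.

Suppose that the run on $f_X$ succeeds, so that every $\tau_k\le T$, and that $k$ is not bad. The full and the shortened function agree outside $\{X_j:j>a_k\}$. The two runs therefore choose the same points up to and including time $\tau_k$. The point chosen at that time belongs to $Q_k$, and thus differs from every $X_j$ with $j\ge a_k+r$. It follows that it lies in the window. Since $a_{k+1}\ge a_k+r$, we also have $\tau_k<\tau_{k+1}$ when $k<\ell$. □

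The second lemma says that a small set chosen in advance is unlikely to follow the path.

LEMMA 2: *Fix $A\subseteq\{0,1\}^n$ with $r|A|q^{-b}\le p\le1$, and fix $s$ blocks. The probability that $A$ meets at least $h$ of their windows is at most $2^sp^h$.*

PROOF: At least $b$ steps separate the start of a block from each index in its window. By Equation (2), given the path up to the start of the block, $A$ meets the window with probability at most $p$. Thus it meets $\lceil h\rceil$ specified windows with probability at most $p^h$. There are at most $2^s$ ways to specify them. □

## 4 General Non-Revisiting Algorithms

In this section, completeness is not assumed. An algorithm may abandon unvisited points, as it would with a Bloom filter, and it may halt when its budget is spent.

THEOREM 1: *Let $m\triangleq128n^2(2S+3n)$. If a non-revisiting $S$-bit algorithm solves $\mathcal U(n+m)$ in time $T$, then*

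$$
T>\frac{2^n}{16m}.
$$

*In contrast, RLS-m+ optimizes every function in this class within $O(n^3(S+n))$ evaluations.*

PROOF: The statement on RLS-m+ follows from the bound $nL+1$. For the lower bound, the idea is that different periods of a run must use disjoint regions of the space, each of which has a short description. One of these regions is too small to follow the path.

Suppose that $T\le2^n/(16m)$. Use the random path with

$$
q=2,\qquad b=r=n,\qquad \ell=Ks,\qquad\text{where }K\triangleq64n\text{ and }s\triangleq2S+3n.
$$

Its length is $m$, and $\theta\le1/16$. Fix the tape as in Section 2, and stop the algorithm after $T$ evaluations. There are at most $(T+1)2^S\le2^{n+S}$ configurations.

For a configuration $v$, let $F(v)$ be the set of points that the algorithm can evaluate from $v$ onward under some sequence of answers. This set does not depend on the path, and it can only shrink along a run.

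If a run reaches $v$, then no point evaluated earlier in that run belongs to $F(v)$. Otherwise, some continuation of the answers would lead to a revisit. Before the first revisit, all evaluated points are distinct, so their answers are consistent with a fitness function. The algorithm would make a revisit on that function.

Now assume the event of Lemma 1, so that at most $\ell/4$ blocks are not regular. Divide the blocks into $K$ *epochs* of $s$ consecutive blocks. Let $v_e$ be the configuration just before evaluation $\tau_{(e-1)s+1}$, and let $v_{K+1}$ be the final configuration. The sets

$$
Z_e\triangleq F(v_e)\setminus F(v_{e+1}),\qquad e=1,\dots,K,
$$

are disjoint, and $Z_e$ contains every point evaluated between $v_e$ and $v_{e+1}$. In particular, $Z_e$ meets the window of every regular block in epoch $e$.

Fewer than $K/4$ epochs have $|Z_e|>4\cdot2^n/K$. Fewer than $K/2$ epochs have more than $s/2$ blocks that are not regular. Hence, for some $e$, the set $Z_e$ has size at most $2^n/(16n)$ and meets at least $s/2$ windows of epoch $e$.

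This set is determined by two configurations, so it belongs to a fixed family of at most $2^{2n+2S}$ sets. Apply Lemma 2 with $p=1/16$ to each epoch and each member of the family of size at most $2^n/(16n)$. We obtain

$$
\frac14\le K\,2^{2n+2S}\,2^s\,16^{-s/2}=64n\,2^{-n}.
$$

This is impossible, because $2^n\ge16mT>256n$. □

## 5 Complete Algorithms

For complete algorithms, we can determine the trade-off precisely. The lower bounds also tolerate a limited number of revisits. We say that a complete algorithm *makes at most $R$ revisits* if, on every function and with probability one, it makes at most $R$ of them before all points have been evaluated. For such an $S$-bit algorithm, define

$$
S^*\triangleq S+(2n+2)R.
$$

### 5.1 A General Lower Bound

LEMMA 3: *Consider the parameters of Section 3, with $n+m\le2^n$ and $\theta=mTq^{-r}\le1/4$. If a complete $S$-bit algorithm makes at most $R$ revisits and solves $\mathcal U(n+m)$ in time $T$, then*

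$$
S^*\ge(1-4\theta)\,\ell\log\frac{q^b}{rT}-\ell-2.\tag{3}
$$

PROOF: Fix the tape. Note that $rTq^{-b}\le\theta$ and $T<q^b\le2^n$. Let $V$ be the set of points in the first $T$ evaluations on $f_X$. We claim that $V$ belongs to a fixed family of at most $2^{S^*}$ sets.

Let $g$ equal $f_X$ on $V$ and zero elsewhere. The run on $g$ reaches the same configuration $(T,\sigma)$. Continue it until all points have been evaluated, and let $D$ be the set of points of $V$ that are evaluated in this continuation. Then $|D|\le R$.

We can recover $V$ from $\sigma$, the number $|V|$, and the pairs $(y,g(y))$ for $y\in D$. To do so, run the algorithm from $(T,\sigma)$, answering $g(y)$ on $D$ and zero elsewhere. This reproduces the continuation. The first $2^n-|V|$ distinct points that it evaluates outside $D$ form the complement of $V$.

There are at most $R+1\le2^R$ values of $|V|$, and at most $(2^n(2^n+1)+1)^R\le2^{(2n+1)R}$ lists of pairs. The claim follows. Lemmas 1 and 2 now give

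$$
\frac14\le2^{S^*}\,2^\ell\,(rTq^{-b})^{(1-4\theta)\ell},
$$

which is Equation (3). □

### 5.2 Memory Management

The upper bounds come from the following algorithm. It extends the observation of Sung and Yuen (2011) that an explored neighborhood need not be stored point by point.

**The Region Search Algorithm**

1. Store a description of an initial region $A_0$, and evaluate its points in lexicographic order.
2. For $i=1,\dots,M$, choose a region $A_i$ around the best point found so far and store its description. Evaluate, in lexicographic order, the points of $A_i$ that lie in no earlier region.
3. Evaluate the remaining points in lexicographic order.

The algorithm is complete and non-revisiting. Apart from the descriptions, it stores only the round number, its position in the current region, the best point, and the fitness of that point. Values above $2^n$ are treated as $2^n$, so these items take $O(n)$ bits.

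On a unimodal function, the *rank* of a point is the number of strictly better points. Starting from the current best point, make $\rho$ improving one-bit moves by any fixed rule, stopping early at the optimum. Call the endpoint the *$\rho$-target*. If the next region contains this target, then after the round either the optimum has been found, or the best fitness has increased and its rank has decreased by at least $\rho$.

The ball of radius $\rho$ around the best point always contains the $\rho$-target. When balls are used as regions, each center after the first lies in the previous ball, and can be stored in $\lceil\log|\mathcal B_\rho|\rceil$ bits. Take $A_0=\{0^n\}$ and $M=\lfloor L/\rho\rfloor+1$. For $L\le2^n$, the algorithm then solves $\mathcal U(L)$ with

$$
T\le(L+1)|\mathcal B_\rho|,\qquad S\le L\log\frac{en}{\rho}+\frac L\rho+O(n).\tag{4}
$$

### 5.3 Functions with Few Fitness Levels

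Let $\mathrm{Mem}(L,T)$ be the least $S$ for which a complete non-revisiting $S$-bit algorithm solves $\mathcal U(L)$ in time $T$.

THEOREM 2: *Assume that $L/n\to\infty$ as $n\to\infty$.*

*(a) If $T\ge(L+1)^2$ and $\log T=o(n)$, then*

$$
\mathrm{Mem}(L,T)=(1+o(1))\,L\log\frac n{\log T}.
$$

*(b) If $\log L=o(n)$ and $T=\lfloor2^{\kappa n}\rfloor$ for a constant $0<\kappa<1$, then $\mathrm{Mem}(L,T)=\Theta(L)$.*

*For complete algorithms with at most $R$ revisits, both lower bounds hold for $S^*$.*

PROOF: (a) Write $u\triangleq\log T$ and $\lambda\triangleq n/u$. Both tend to infinity. For the lower bound, take

$$
b=\lceil u\rceil,\qquad q=\lfloor n/b\rfloor+1,\qquad r=\left\lceil\frac{3u}{\log q}\right\rceil,\qquad\ell=\left\lfloor\frac{L-n}{b+r}\right\rfloor.
$$

Then $\log q=(1+o(1))\log\lambda$, $r=o(b)$, and $\ell b=(1-o(1))L$. Since $n+m\le L\le T$ and $q^r\ge T^3$, we have $\theta\le1/T$. Furthermore, $\log(rT)\le2b$. Equation (3) yields

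$$
S^*\ge(1-o(1))\,\ell b(\log q-2)-\ell-2=(1-o(1))L\log\lambda.
$$

For the upper bound, take $\rho=\max\{1,\lfloor u/(4\log\lambda)\rfloor\}$. Then $\rho\ge u/(8\log\lambda)$, so

$$
\log\frac{en}\rho\le\log(8e\lambda\log\lambda)=(1+o(1))\log\lambda.
$$

The memory in Equation (4) is therefore as claimed. If $\rho=1$, then $|\mathcal B_\rho|=n+1\le\sqrt T$. Otherwise, $\log|\mathcal B_\rho|\le(1+o(1))u/4$, and again $|\mathcal B_\rho|\le\sqrt T$. Since $L+1\le\sqrt T$, the time in Equation (4) is at most $T$.

(b) Take $q=2$, $b=r=n$, and $\ell=\lfloor(L-n)/(2n)\rfloor$. Then $\theta\to0$, and Equation (3) gives $S^*\ge(1-\kappa-o(1))L/2$. For the upper bound, use Equation (4) with $\rho=\lfloor\gamma n\rfloor$, where $0<\gamma<1/2$ is a constant satisfying $H_2(\gamma)\le\kappa/2$. □

COROLLARY 1: *Let $L=\lfloor n^c\rfloor$ and $S=\lfloor\alpha L\log n\rfloor$ for constants $c>1$ and $\alpha>0$. The least time in which a complete non-revisiting $S$-bit algorithm solves $\mathcal U(L)$ is $O(nL)$ if $\alpha>1$, and $2^{n^{1-\alpha+o(1)}}$ if $\alpha<1$.*

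PROOF: For $\alpha>1$, use Equation (4) with $\rho=1$. For $\alpha<1$, apply Theorem 2(a) with $\log T=\lceil n^{1-\alpha\pm\varepsilon}\rceil$ for arbitrarily small constants $\varepsilon>0$. □

### 5.4 General Case

If revisits are allowed, random sampling followed by hill climbing solves $\mathcal U$ in time $O(2^{n/2}\sqrt n)$ with $O(n)$ bits (Aldous, 1983). Without revisits, the situation is very different.

THEOREM 3: *(a) If a complete $S$-bit algorithm with at most $R$ revisits solves $\mathcal U$ in time $T$, and $S^*\ge2$, then*

$$
T>\frac{2^n\log S^*}{80\,nS^*}.
$$

*(b) There is a constant $C$ such that, for fixed $0<\varepsilon<1/2$ and $Cn\le S\le2^{(1/2-\varepsilon)n}$, the least time in which a complete non-revisiting $S$-bit algorithm solves $\mathcal U$ is*

$$
\Theta\!\left(\frac{2^n\log S}{nS}\right).
$$

PROOF: (a) Take $q=2$, $b=r=n$, and $\ell=\lceil4S^*/\log S^*\rceil$. Then $\max\{4,\sqrt{S^*}\}\le\ell\le5S^*/\log S^*$. If the statement fails, then $T\le2^n/(16n\ell)$. This implies $n+m\le2^n$ and $\theta\le1/8$. Equation (3) gives the contradiction

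$$
S^*\ge\frac\ell2\log(16\ell)-\ell-2>\frac\ell2\log\ell\ge S^*.
$$

(b) It remains to prove the upper bound, for which we may assume that $n$ is large. Following Aldous (1983), we start with a random sample.

Given an integer $8\le h\le2^n$, identify $\{0,1\}^n$ with the field of order $2^n$, and fix a subset $E$ of size $\lceil8\cdot2^n/h\rceil$. Let $A_0=\{ax+c:x\in E\}$, where $a\ne0$ and $c$ are independent and uniform. This region is described by $2n$ bits. Any two distinct elements of $E$ are mapped to a uniformly random pair of distinct points. The number of sampled points among the $h$ best, with ties broken arbitrarily, therefore has mean at least $8$ and variance at most its mean. By Chebyshev's inequality, the best sampled point has rank less than $h$ with probability at least $7/8$.

Suppose first that $S>2^{n/20}$. Use $M=\lfloor S/(2n)\rfloor$ balls of radius $\rho=\lfloor\gamma n\rfloor$, where $0<\gamma<1/2$ is a constant with $H_2(\gamma)\le\varepsilon$. Put $h=M\rho=\Theta(S)$. If the initial rank is less than $h$, the optimum is found within these rounds. The number of evaluations is

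$$
O(2^n/S)+M2^{\varepsilon n}=O(2^n/S).
$$

This is the required bound, since $\log S=\Theta(n)$.

Suppose next that $S\le2^{n/20}$. Let $k=4\lceil4\log S\rceil\le n$. In each round, choose a uniformly random cyclic interval of $k$ coordinates. The region consists of all points that differ from the current best point in at most $k/4$ of these coordinates. It is described by $k+\lceil\log n\rceil\le2k$ bits, and its size is at most

$$
2^{n-k}\,2^{kH_2(1/4)}\le2^nS^{-3}.
$$

Take $M=\lfloor S/(4k)\rfloor$, $\rho=\lfloor n/8\rfloor$, and $h=\lfloor M\rho/4\rfloor=\Theta(nS/\log S)$. Within the interval, the $\rho$-target differs from the best point in at most $k/8$ coordinates on average. Whatever happened earlier, the region thus contains the target with probability at least $1/2$.

The number of such rounds dominates a binomial variable with parameters $M$ and $1/2$. It is at least $M/4$ with probability at least $1-4/M\ge3/4$. Hence the optimum is found with probability at least $5/8$ within

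$$
O(2^n/h)+M2^nS^{-3}=O\!\left(\frac{2^n\log S}{nS}\right)
$$

evaluations. In both cases the memory is at most $S/2+O(n)$, which is at most $S$ when $C$ is large enough. □

## 6 Algorithms That Rarely Revisit

The preceding lower bounds construct a function after the random tape has been fixed. This is legitimate for guarantees that hold with probability one, but it does not cover a randomized data structure that occasionally fails. In this section, the function is chosen independently of the tape, and completeness is not assumed.

THEOREM 4: *Let $2\le b\le n$ and $\ell$ be integers, and let $q\triangleq\lfloor n/b\rfloor$ and $\Lambda\triangleq S+\log T+1$. Assume that*

$$
\ell\ge2^{35}b^4\Lambda\qquad\text{and}\qquad512\,b^2\ell^2T\le q^{b-1}.
$$

*If an $S$-bit algorithm solves $\mathcal U(n+4b\ell)$ in time $T$, then on some fitness function, not necessarily unimodal, it makes a revisit within $T$ evaluations with probability at least $2^{-12b}$.*

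PROOF: Stop the algorithm after $T$ evaluations, and suppose that its probability of a revisit is below $2^{-12b}$ on every function. We will lead it back to a piece of a path that it has followed before, and show that it cannot recognize this piece.

*Step 1: The path.* Fix $b$ disjoint groups of $q$ coordinates. Let $z_0=0^n$. Choose $z_1,\dots,z_{2\ell}$ independently and uniformly among the points with exactly one 1 in each group and zeros elsewhere.

*Segment $i$* leads from $z_{i-1}$ to $z_i$. For each group in turn, first clear the group and then copy it from $z_i$. The segment is the sequence of the $2b$ points so obtained. Together the segments form a path of length $4b\ell$. For $i\ge2$, each point of segment $i$ depends only on $(z_{i-1},z_i)$, and equals any given point with probability at most $q^{1-b}$.

The *function of a set of segments* is defined by Equation (1), using only the points of those segments, with their original indices. An answer is *high* if it exceeds $n$. Each high answer identifies the segment that supplied it.

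Write $B_j\triangleq(z_{2j-1},z_{2j})$. These pairs are independent and identically distributed. The pair $B_j$ determines segment $2j$, and affects only segments $2j-1$, $2j$, and $2j+1$.

*Step 2: Stages.* Let $v_0$ be the initial configuration. For $j=1,\dots,\ell$, *stage $j$* runs the algorithm from $v_{j-1}$, with answers given by the function of segments $1,\dots,2j-1$. It ends when the algorithm is about to evaluate a point of segment $2j$, and $v_j$ is the configuration at that moment. If the algorithm halts first, or if $v_{j-1}=\bot$, put $v_j=\bot$. Thus $v_j$ depends only on $\omega,B_1,\dots,B_j$. It takes at most $T2^S+1$ values, so its entropy is at most $\Lambda$.

If stage $j$ ends after at most $64b$ high answers, its *outcome* is the first position in segment $2j$ of the point about to be evaluated. Otherwise its outcome is $\bot$.

We say that a *leak* occurs if some stage $j$ evaluates, or ends at, a point of a segment with index greater than $2j$. The points asked for in stage $j$ are among the at most $T$ points that would be asked for if the stage were never stopped. That list is determined by $\omega,z_0,\dots,z_{2j-1}$, and is independent of the segments beyond $2j$. Therefore,

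$$
\Pr\{\text{leak}\}\le\ell\cdot T\cdot4b\ell\cdot q^{1-b}\le\frac1{128b}.\tag{5}
$$

Without a leak, the stages form an initial part of the run on the function of the whole path, and none of them evaluates a point of segment $2\ell$. If that run finds the optimum, all $\ell$ stages must therefore end. If it also makes no revisit, it receives at most $4b\ell$ high answers, so at most $\ell/16$ stages have outcome $\bot$. These three conditions hold together with probability at least $1/3$. The expected number of outcomes other than $\bot$ is thus at least $\ell/4$.

Let $\psi_j(\beta)$ be the outcome of stage $j$ when $B_j$ is replaced by $\beta$. From now on, $\beta$ is one additional independent pair with the same distribution. Let $N_p$ count the indices $j$ with $\psi_j(\beta)=p$, for $p=1,\dots,2b$. Then $E[\sum_pN_p]\ge\ell/4$, and the Cauchy–Schwarz inequality gives $E[\sum_pN_p^2]\ge\ell^2/(32b)$. Removing the pairs of equal or consecutive indices, we obtain

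$$
\sum_{j}\sum_{k\le j-2}\Pr\{\psi_k(\beta)=\psi_j(\beta)\ne\bot\}\ge\frac{\ell^2}{64b}-\frac{3\ell}2.\tag{6}
$$

*Step 3: Replacing the fresh pair by an old one.* For $J\subseteq\{1,\dots,j-2\}$, define $\psi_j^J(\beta)$ like $\psi_j(\beta)$, except that the segments affected by the pairs $B_i$, $i\in J$, are omitted from the function that answers stage $j$. The starting configuration is still $v_{j-1}$.

Few omissions matter. Consider stage $j$ with omitted set $J'$, and take the segments that supply its first $64b+1$ high answers, or all its high answers if there are fewer. Let $\Gamma$ be the set of indices of the pairs affecting these segments, so that $|\Gamma|\le130b$. If $J\supseteq J'$ and $J\setminus J'$ is disjoint from $\Gamma$, then these high answers are unchanged under $J$, and so are all answers that were not high. Consequently, the outcome is unchanged.

Put $\delta\triangleq2^{-17}b^{-2}$ and fix $j$. For $k\le j-2$, let $J_k$ contain $k$, and contain each other index in $\{1,\dots,j-2\}$ independently with probability $\delta$. Define

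$$
\begin{aligned}
p_1(k)&=\Pr\{\psi_k(\beta)=\psi_j(\beta)\ne\bot\},\\
p_2(k)&=\Pr\{\psi_k(\beta)=\psi_j^{J_k}(\beta)\ne\bot\},\\
p_3(k)&=\Pr\{\psi_k(B_k)=\psi_j^{J_k}(B_k)\ne\bot\},\\
p_4(k)&=\Pr\{\psi_k(B_k)=\psi_j^{\{k\}}(B_k)\ne\bot\}.
\end{aligned}
$$

For $J'=\emptyset$, the set $\Gamma$ does not depend on $k$, and $J_k$ meets it with probability at most $\mathbf 1_{k\in\Gamma}+130b\delta$. For $J'=\{k\}$, the set $J_k\setminus\{k\}$ meets the corresponding $\Gamma$ with probability at most $130b\delta$. Hence,

$$
\sum_k|p_1(k)-p_2(k)|\le130b+130b\delta\ell,\qquad\sum_k|p_3(k)-p_4(k)|\le130b\delta\ell.\tag{7}
$$

The comparison of $p_2$ and $p_3$ uses the memory bound. Fix a set $J$. For $k\in J$, let $Y_k$ consist of $\omega$ and all $B_i$, $i<j$, for which $i\notin J$ or $i<k$. Both maps $\psi_k(\cdot)$ and $\psi_j^J(\cdot)$ are determined by $(Y_k,v_{j-1})$.

Let $\Delta(J,k)$ be the total variation distance between $(Y_k,v_{j-1},B_k)$ and $(Y_k,v_{j-1},\beta)$. Since $B_k$ is independent of $Y_k$, Pinsker's inequality and the chain rule for mutual information give

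$$
\sum_{k\in J}\Delta(J,k)^2\le\sum_{k\in J}I(B_k;v_{j-1}\mid Y_k)\le\Lambda.
$$

It follows that $\sum_{k\in J}\Delta(J,k)\le\sqrt{|J|\Lambda}$. Now let $J$ contain each index independently with probability $\delta$. Conditioned on $k\in J$, it has the distribution of $J_k$. Therefore,

$$
\sum_k|p_2(k)-p_3(k)|\le\frac1\delta E\Big[\sum_{k\in J}\Delta(J,k)\Big]\le\sqrt{\ell\Lambda/\delta}.\tag{8}
$$

Sum Equations (7) and (8) over $j$. By Equation (6), the sum of $p_4(k)$ over all pairs $(k,j)$ is at least

$$
\ell^2\left(\frac1{64b}-\frac{131b}\ell-260b\delta-\sqrt{\frac\Lambda{\delta\ell}}\right)\ge\frac{\ell^2}{128b},
$$

because each of the three subtracted terms is less than $0.002/b$. There are at most $\ell^2/2$ pairs, so one of them has $p_4(k)\ge1/(64b)$. Fix this pair. By Equation (5), with probability at least $1/(128b)$, there is no leak in the original stages and

$$
\psi_k(B_k)=\psi_j^{\{k\}}(B_k)\ne\bot.\tag{9}
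$$

*Step 4: A function that causes a revisit.* Assume this event. Concatenate stages $1,\dots,j-1$ with the modified stage $j$ in Equation (9). Stage $k$ ends at a point $y$ of segment $2k$. As there is no leak, stage $k+1$ begins by evaluating $y$. In the modified stage, segment $2j$ is a copy of segment $2k$, so by Equation (9) the algorithm asks for $y$ again. The concatenated sequence thus contains a revisit within $T$ evaluations.

It remains to produce its answers from a single function. Let $g_1$ be the function of segments $1,\dots,2j-2$. Without a leak, it agrees with all answers in stages $1,\dots,j-1$. Let $g_2$ be the function that answers the modified stage. Neither function depends on $\omega$. They can differ only on segments $2k-1$, $2k$, $2k+1$, and the modified segment $2j-1$, which together contain at most $8b$ points.

Define $g$ by choosing between $g_1(x)$ and $g_2(x)$ with an independent fair coin at every point $x$. Before the first revisit in the concatenated sequence, each evaluated point has received just one answer. With conditional probability at least $2^{-8b}$, the function $g$ agrees with all these answers, and the run on $g$ then makes that revisit.

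The random function $g$ is independent of the tape. Some fixed value of $g$ therefore causes a revisit with probability at least $2^{-8b}/(128b)\ge2^{-12b}$. This contradicts our assumption. □

COROLLARY 2: *For every constant $c>1$, there are constants $\eta,\gamma>0$ such that the following holds for large $n$. Let $2n\le L\le n^c$ and $T\le n^c$. If an $S$-bit algorithm solves $\mathcal U(L)$ in time $T$, and its probability of a revisit within $T$ evaluations is less than $\eta$ on every fitness function, then $S\ge\gamma L$.*

PROOF: Take $b=\lceil3c\rceil+2$, $\eta=2^{-12b}$, and $\ell=\lfloor(L-n)/(4b)\rfloor=\Omega(L)$. The second assumption of Theorem 4 holds for large $n$, so the first must fail. Hence $S+\log T+1=\Omega(L)$, while $\log T=o(L)$. □

By Equation (4), this bound is tight up to a factor of $O(\log n)$ whenever $T\ge(n+1)(L+1)$.

## 7 Conclusions

We have studied how much memory it takes to avoid revisits for a whole run. With polynomial memory, a non-revisiting algorithm is within a polynomial factor of exhaustive search on some unimodal functions that local search solves in polynomial time. For complete algorithms, we have determined the trade-off up to a factor of $1+o(1)$ in the range of Theorem 2(a), and up to constant factors in the ranges of Theorems 2(b) and 3(b). In polynomial time, memory linear in the number of fitness levels remains necessary when a sufficiently small constant probability of a revisit is accepted.

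These results give a new justification for the design of Sung and Yuen (2011). They cleared the memory after each improvement to save space and simplify the analysis. Some concession of this kind is forced on every efficient hill climber with a fixed polynomial memory. In particular, no rule for pruning or compressing an archive to such a size can preserve both the absence of revisits and the worst-case performance of local search.

Our bounds concern the worst case, and they use the fact that the guarantee on revisits applies to all fitness functions. We do not know whether they persist when that guarantee is required only on unimodal functions. It is also open whether the constant $\eta$ in Corollary 2 can be replaced by an absolute constant such as $1/3$.

## References

Aaronson, S. (2006). Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4):804–824.

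Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2):403–413.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24(6):377–380.

De, A., Trevisan, L., and Tulsiani, M. (2010). Time space tradeoffs for attacks against one-way functions and PRGs. *Proceedings of CRYPTO*, pp. 649–665.

Doerr, B., and Winzen, C. (2014). Playing Mastermind with constant-size memory. *Theory of Computing Systems*, 55(4):658–684.

Doerr, C. (2020). Complexity theory for discrete black-box optimization heuristics. In *Theory of evolutionary computation*. Springer. arXiv:1801.02037.

Droste, S., Jansen, T., and Wegener, I. (2006). Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39(4):525–544.

Garg, S., and Schneider, J. (2019). The space complexity of mirror games. *Proceedings of ITCS*. arXiv:1710.02898.

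Lou, Y., and Yuen, S. Y. (2016). Non-revisiting genetic algorithm with adaptive mutation using constant memory. *Memetic Computing*, 8(3):189–210.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *Proceedings of COLT*.

Raidl, G. R., and Hu, B. (2010). Enhancing genetic algorithms by a trie-based complete solution archive. *Proceedings of EvoCOP*, pp. 239–251.

Storch, T. (2016). Black-box complexity: Advantages of memory usage. *Information Processing Letters*, 116(6):428–432.

Sung, C. W., and Yuen, S. Y. (2011). Analysis of (1+1) evolutionary algorithm and randomized local search with memory. *Evolutionary Computation*, 19(2):287–323.

Wegener, I. (2000). *Branching programs and binary decision diagrams*. Philadelphia: SIAM.

Wolpert, D. H., and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.

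Yao, A. C.-C. (1990). Coherent functions and program checkers. *Proceedings of STOC*, pp. 84–94.

Yuen, S. Y., and Chow, C. K. (2009). A genetic algorithm that adaptively mutates and never revisits. *IEEE Transactions on Evolutionary Computation*, 13(2):454–472.
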